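\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Solution uniqueness in PSD matrix sensing, one measurement at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Geyer, Kyrillidis and Kalev that $m=O(nr)$ Wishart measurements determine an $n\times n$ positive semi-definite (PSD) matrix of rank $r$ among all PSD matrices.
We give a short proof by induction on the number of measurements.
The induction uses Jensen's inequality and the fact that $\ip{y}{x}=\ip{y+d}{x}$ when $x\perp d$.
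Two routine Gaussian computations finish the argument.
No restricted isometry property, nuclear norm recovery theorem, dual certificate or theorem on empirical processes is needed.
The result holds for all targets simultaneously, for any number of degrees of freedom, and with failure probability $e^{-m/200}$.
\end{abstract}

\section{Introduction}

This note concerns \emph{over-parameterized} matrix sensing.
One observes $m\ll n^2$ linear measurements $b=\mathcal A(X^\star)$ of a rank-$r$ PSD matrix, and fits them with $UU^\top$ for a square factor $U\in\R^{n\times n}$.
Nothing in this model limits the rank.
Suitably initialized gradient descent nevertheless finds $X^\star$, which has been attributed to an implicit bias of the algorithm \cite{gunasekar,lmz}.

Geyer, Kyrillidis and Kalev \cite{gkk} offer another explanation.
Their main result says that \emph{for Wishart sensing matrices and $m\ge Cnr$, with exponentially high probability, $X^\star$ is the only PSD matrix that fits the data.}
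Their argument changes variables so that the trace is constant on the feasible set.
It then invokes a restricted isometry property (RIP) for the transformed map, and a recovery theorem for nuclear norm minimization.

Here we prove the result directly (Theorem~\ref{thm:main}).
The possible errors $X-X^\star$, suitably normalized, form a compact set, and each measurement cuts this set with a hyperplane.
An induction over the cuts (Lemma~\ref{lem:cut}) bounds the probability that anything survives.
The authors of \cite{gkk} also give a deterministic statement in which RIP is a hypothesis.
Our proof does not use it, but we include a direct derivation for completeness (Theorem~\ref{thm:rip}).

\medskip\noindent\textbf{Notation.}
The space of real symmetric $n\times n$ matrices carries the inner product $\ip{X}{Y}=\Tr(XY)$.
We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, so that $\ip{X}{Y}\le\|X\|\,\|Y\|_*$.
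The support function of a compact set $K$ is $h_K(y)=\max_{x\in K}\ip{y}{x}$, with $h_\emptyset=-\infty$.
The symbol $\E_y$ denotes expectation over $y$ alone.

\subsection{Related work}

\textbf{Uniqueness from positivity.}
The change of variables in \cite{gkk} comes from work on nonnegative sparse vectors \cite{bez}; see \cite{kkd,slh} for other results on PSD matrices.
Wang, Xu and Tang \cite{wxt} characterize uniqueness through the number of negative eigenvalues of matrices in $\ker\mathcal A$, and we start from their criterion.
For rank-one targets and rank-one measurements, uniqueness was proved with dual certificates in \cite{dh,cl}.

\medskip\noindent\textbf{Proofs with $O(nr)$ measurements.}
The closest earlier proof is that of Kabanava, Kueng, Rauhut and Terstiege \cite[Theorem 4]{kkrt}, for rank-one measurements.
It derives a null space property from Mendelson's small-ball method, shows separately that $\sum_iA_i$ is well conditioned, and combines the two through a change of variables.
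Huang and Li \cite{hl} extend this framework to heavy tails.
The proof in \cite{rsk} also changes variables, and imports the RIP-type bounds of \cite{cz}.
Sun and Xu \cite{sx} use a uniform concentration inequality for $\sum_i|\ip{A_i}{H}|$.
Like us, they consider errors with at most $r$ eigenvalues of one sign, and they normalize test matrices by a moment of the measurement.
All of these works also give stability under noise, which is not part of the theorem in \cite{gkk} and is not treated here.

\medskip\noindent\textbf{Random subspaces that miss a set.}
The principle that a random kernel avoids a set of small width is Gordon's escape theorem \cite{gordon}.
Its usual non-Gaussian substitute is the small-ball inequality \cite{km}, \cite[Proposition 5.1]{tropp}, whose proof combines the bounded differences inequality, symmetrization and the contraction principle.
Lemma~\ref{lem:cut} serves the same purpose and needs none of the three.
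Induction on coordinates and comparison with a leave-one-out maximizer are familiar devices in concentration of measure \cite{talagrand,blm}.
To our knowledge, their use in Lemma~\ref{lem:cut} is new, and it is the contribution of this note.
Lemmas~\ref{lem:moment} and~\ref{lem:norm} are standard, and the small-ball proof needs versions of both as well.

\section{Hyperplanes and width: the vector problem behind uniqueness}

Let $d,d_1,d_2,\dots$ be i.i.d.\ integrable random vectors with mean zero in a finite-dimensional Euclidean space.
For a compact set $K$, consider the probability that some point survives $m$ cuts:
\[
q_m(K)=\mathbb P\big(\exists\,x\in K:\ \ip{d_1}{x}=\dots=\ip{d_m}{x}=0\big).
\]
Put $\phi(t)=e^{\min(t,0)}$, and note that $\phi$ is $1$-Lipschitz.

\begin{lemma}\label{lem:cut}
If $\E\,\phi(\ip{d}{x})\le1-\gamma$ for every $x\in K$, then
\[
q_m(K)\le\exp\big(\E\,h_K(d_1+\dots+d_m)-\gamma m\big).
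\]
\end{lemma}

\begin{proof}
We induct on $m$, for all compact sets satisfying the hypothesis at once.
The claim is trivial if $K=\emptyset$ or $m=0$.
Otherwise, let $d$ play the role of $d_m$, and set
\[
y=d_1+\dots+d_{m-1},\qquad \Delta=h_K(y+d)-h_K(y).
\]
Every $x\in K\cap d^\perp$ satisfies $\ip{y}{x}=\ip{y+d}{x}$. Therefore
\[
h_{K\cap d^\perp}(y)\le\min\{h_K(y+d),\,h_K(y)\}=h_K(y)+\min(\Delta,0).
\]
Condition on $d$, apply the induction hypothesis to $K\cap d^\perp$, and use Jensen's inequality in $y$:
\begin{equation}\label{eq:step}
\begin{aligned}
q_m(K)=\E_d\,q_{m-1}(K\cap d^\perp)
&\le e^{\E h_K(y)-\gamma(m-1)}\;\E_d\,e^{\E_y\min(\Delta,0)}\\
&\le e^{\E h_K(y)-\gamma(m-1)}\;\E\,\phi(\Delta).
\end{aligned}
\end{equation}
Now fix $y$, and choose $x\in K$ with $\ip{y}{x}=h_K(y)$.
This point does not depend on $d$, and $\Delta\ge\ip{d}{x}$.
Since $\phi$ is $1$-Lipschitz and $d$ has mean zero,
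\[
\E_d\,\phi(\Delta)\le\E_d\big[\phi(\ip{d}{x})+\Delta-\ip{d}{x}\big]\le1-\gamma+\E_d\,\Delta .
\]
Averaging over $y$ gives $\E\,\phi(\Delta)\le1-\gamma+\E\Delta\le e^{\E\Delta-\gamma}$.
Insert this in \eqref{eq:step}, and use $\E h_K(y)+\E\Delta=\E h_K(y+d)$.
\end{proof}

\section{Uniqueness in PSD matrix sensing}

Given symmetric matrices $A_1,\dots,A_m$, let $(\mathcal A(X))_i=\ip{A_i}{X}$.
Fix $1\le r\le n$.
The property we want is
\begin{equation}\label{eq:unique}
\{X\succeq0:\ \mathcal A(X)=\mathcal A(X^\star)\}=\{X^\star\}
\quad\text{for every $X^\star\succeq0$ of rank at most $r$.}
\end{equation}
Under \eqref{eq:unique}, any factor $U$ that fits the data has $UU^\top=X^\star$, however many columns it has and however it was found.

\begin{definition}[Wishart distribution]
We write $A\sim W_n(p,\Sigma)$ if $A=\sum_{k=1}^pz_kz_k^\top$ for independent $z_1,\dots,z_p\sim\mathcal N(0,\Sigma)$.
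\end{definition}

\begin{theorem}\label{thm:main}
Let $p\ge1$ and $\Sigma\succ0$, and let $A_1,\dots,A_m\sim W_n(p,\Sigma)$ be independent.
Then \eqref{eq:unique} fails with probability at most
\[
\exp\big(4\sqrt{nrm}-m/100\big).
\]
In particular, if $m\ge800^2\,nr$, then \eqref{eq:unique} holds with probability at least $1-e^{-m/200}$.
\end{theorem}

The setting of \cite{gkk} is $\Sigma=\sigma^2I$ and $p>n+1$.
The case $p=1$ is the one used in the first simulation there.
We have not optimized the constants.

The fixed substitution $X\mapsto\Sigma^{1/2}X\Sigma^{1/2}$ preserves rank and positivity, so we may take $\Sigma=I$.
We may also assume $m\ge16n$, since otherwise the bound exceeds $1$.

\medskip\noindent\textbf{Two properties of Wishart matrices.}
Below, $g$ and $g_{jk}$ are independent standard normal variables.

\begin{lemma}\label{lem:moment}
Let $A\sim W_n(p,I)$, and let $H$ be symmetric with $(p\Tr H)^2+2p\|H\|_F^2=1$.
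Then $\xi=\ip{A}{H}$ satisfies $\E\xi^2=1$ and $\E|\xi|\ge1/5$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H$.
By rotation invariance, $\xi$ has the law of $\mu+\zeta$, where
\[
\mu=p\Tr H,\qquad \zeta=\sum_{j\le n,\ k\le p}\lambda_j(g_{jk}^2-1).
\]
We have $\E(g^2-1)^2=2$ and $\E(g^2-1)^4=60=15\cdot2^2$.
The first identity gives $\nu^2:=\E\zeta^2=2p\|H\|_F^2$, so $\E\xi^2=\mu^2+\nu^2=1$.
The second gives $\E\zeta^4\le15\nu^4$, on expanding the fourth power.
Hence $(\E\xi^4)^{1/4}\le|\mu|+2\nu\le\sqrt5$.
By H\"older's inequality, $1=(\E\xi^2)^3\le(\E|\xi|)^2\,\E\xi^4\le25\,(\E|\xi|)^2$.
\end{proof}

\begin{lemma}\label{lem:norm}
For any fixed signs $\varepsilon_i\in\{\pm1\}$, the matrix $T=\sum_{i=1}^m\varepsilon_i(A_i-pI)$ satisfies $\E\|T\|\le10\sqrt{nmp}$.
\end{lemma}

\begin{proof}
Take a $\frac14$-net $S$ of the unit sphere of $\R^n$ with $|S|\le9^n$, which exists by comparing volumes.
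Replacing a unit vector $u$ by its nearest point in $S$ changes $u^\top Tu$ by at most $\|T\|/2$, so $\|T\|\le2\max_{u\in S}|u^\top Tu|$.
Each $u^\top Tu$ is a sum of $mp$ independent terms of the form $\pm(g^2-1)$, and
\[
\E e^{t(g^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}\qquad\text{for }|t|\le\tfrac14 .
\]
With $t=\sqrt{n/(mp)}\le\frac14$, Jensen's inequality gives
\[
e^{t\,\E\|T\|/2}\le\sum_{u\in S}\E\big[e^{t\,u^\top Tu}+e^{-t\,u^\top Tu}\big]\le2\cdot9^n\,e^{2n}\le e^{5n}.
\]
Thus $\E\|T\|\le10n/t=10\sqrt{nmp}$.
\end{proof}

\noindent\textbf{Reformulation as a problem about hyperplanes.}
Suppose that \eqref{eq:unique} fails, and let $X\ne X^\star$ be feasible for some target $X^\star$.
Then $H=X-X^\star$ is a nonzero element of $\ker\mathcal A$.
Its quadratic form is nonnegative on $\ker X^\star$, a subspace of codimension at most $r$, so $H$ has at most $r$ negative eigenvalues.
After scaling, $\ker\mathcal A$ meets the compact set
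\[
K=\big\{H=H^\top:\ H\text{ has at most $r$ negative eigenvalues},\ \ (p\Tr H)^2+2p\|H\|_F^2=1\big\},
\]
which does not depend on $X^\star$.
For $H\in K$ we have $|p\Tr H|\le1$, and two uses of Cauchy--Schwarz give
\begin{equation}\label{eq:nuc}
\|H\|_*=\Tr H+2\sum_{\lambda_j<0}|\lambda_j|\le\Tr H+2\sqrt r\,\|H\|_F\le\sqrt{\frac1{p^2}+\frac{2r}p}\le\sqrt{\frac{3r}p}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon_i$ be independent uniform signs, independent of the $A_i$, and set $d_i=\varepsilon_iA_i/5$.
These matrices have mean zero and define the same hyperplanes as the $A_i$.
So \eqref{eq:unique} fails with probability at most $q_m(K)$.

For $H\in K$, Lemma~\ref{lem:moment} and the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ give
\[
\E\,\phi(\ip{d_1}{H})=\frac12+\frac12\,\E e^{-|\xi|/5}\le1-\frac{\E|\xi|}{10}+\frac{\E\xi^2}{100}\le1-\frac1{100}.
\]
Next, $5\sum_id_i=T+p\big(\sum_i\varepsilon_i\big)I$.
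By \eqref{eq:nuc} and Lemma~\ref{lem:norm},
\[
\E\,h_K\Big(\sum_id_i\Big)\le\frac15\bigg(\sqrt{\frac{3r}p}\;\E\|T\|+\E\Big|\sum_i\varepsilon_i\Big|\bigg)
\le\frac{10\sqrt{3nrm}+\sqrt m}5\le4\sqrt{nrm}.
\]
Lemma~\ref{lem:cut} with $\gamma=1/100$ now gives the theorem.
\end{proof}

\noindent\textbf{The deterministic statement under RIP.}
We turn to the conditional form of the result in \cite{gkk}.
The usual splitting of a spectrum into blocks \cite{rfp} proves it without passing through a minimization problem.

\begin{theorem}\label{thm:rip}
Let $A_1,\dots,A_m$ be symmetric, and suppose that $\sum_i\varphi_iA_i=VV^\top$ for some $\varphi\in\R^m$ and some invertible $V$.
Define $(\mathcal M(Y))_i=\ip{V^{-1}A_iV^{-\top}}{Y}$.
Suppose that
\[
\alpha\|Y\|_F\le\|\mathcal M(Y)\|_1\le\beta\|Y\|_F
\]
for all symmetric $Y$ of rank at most $r+s$, where $\alpha>0$ and $s>(\beta/\alpha)^2r$ is an integer.
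Then \eqref{eq:unique} holds.
The same is true with any norm on $\R^m$ in place of $\|\cdot\|_1$.
\end{theorem}

\begin{proof}
Let $X$ be feasible, and put $H=V^\top(X-X^\star)V$.
Then $\mathcal M(H)=0$ and $\Tr H=\sum_i\varphi_i\ip{A_i}{X-X^\star}=0$.
As before, $H$ has at most $r$ negative eigenvalues.
Write $H=P-N$ for its positive and negative parts, so that $N$ has rank at most $r$ and $\Tr P=\Tr N=:\tau$.

Split $P=P_0+P_1+\cdots$ by taking its eigenvalues in decreasing order, $s$ at a time.
Each eigenvalue of $P_{j+1}$ is at most $\Tr(P_j)/s$, so $\|P_{j+1}\|_F\le\Tr(P_j)/\sqrt s$.
Also $\|P_0-N\|_F\ge\|N\|_F\ge\tau/\sqrt r$.
Hence
\[
\frac{\alpha\tau}{\sqrt r}\le\|\mathcal M(P_0-N)\|_1=\Big\|\sum_{j\ge1}\mathcal M(P_j)\Big\|_1\le\frac{\beta\tau}{\sqrt s}.
\]
This forces $\tau=0$, so $X=X^\star$.
\end{proof}

\begin{remark}
In terms of RIP constants, it suffices that $\delta_{kr}\le\delta<1$ for an integer $k>1+\big(\frac{1+\delta}{1-\delta}\big)^2$.
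The hypothesis in \cite{gkk} is stated informally and leaves the relation between $k$ and $\delta$ unspecified.
Some relation is necessary.
Indeed, let $n\ge2$ and let the $A_i$ span the orthogonal complement of $H=\mathrm{diag}(1-n,1,\dots,1)$.
Their span contains $I$, and by compactness $\delta_{n-1}<1$ after rescaling.
Yet $X^\star=(n-1)e_1e_1^\top$ and $X^\star+H$ are both feasible.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} cannot be obtained by checking the $\ell_1$ hypothesis of Theorem~\ref{thm:rip} at an order $r+s\le n$.
If all $A_i\succeq0$, then $\|\mathcal M(\cdot)\|_1$ is additive on the PSD cone.
Splitting a projector of rank $r+s$ into rank-one projectors gives $\alpha(r+s)\le\beta\sqrt{r+s}$, so $(\beta/\alpha)^2>s$.
The RIP step in \cite{gkk} therefore needs a modification, such as the debiasing used in \cite{ccg}.
The proof of Theorem~\ref{thm:main} avoids this issue, because the normalization of $K$ accounts for the mean $p\Tr H$ of a measurement.
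\end{remark}

\section{Conclusion}

Uniqueness in PSD matrix sensing with $O(nr)$ Wishart measurements follows from one induction, a fourth moment, and the expected norm of one random matrix.
The Wishart law enters only through the last two.
The same argument thus applies to any i.i.d.\ ensemble for which analogous estimates are available.

\end{document}
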